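# Parametric Estimation for Processes Driven by a Spatially Inhomogeneous Mixed Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prakasa Rao (2021) studied drift estimation for parabolic equations driven by an infinite dimensional mixed fractional Brownian motion whose two components have the same spatial covariance. The reaction coefficient of the heat equation on $[0,1]$ is his absolutely continuous case. We determine how far this case extends when the Brownian component has a known intensity $\sigma(x)\in[0,1]$, the Hurst index $H\in(\frac12,1)$ is known, and the initial and boundary data are zero. We give a necessary and sufficient condition on $\sigma$ for equivalence of the laws. It holds for every $\sigma$ if and only if $H<\frac34$. For $H>\frac34$ and an indicator function $\sigma$, it is the finiteness of a fractional perimeter. When the condition fails, the maximum likelihood estimator based on $N$ Fourier coefficients is strongly consistent on a fixed time interval. For $H>\frac34$ and any $\sigma$, no estimator has a minimax rate faster than $(\log N/N)^{2H-3/2}$. Examples, with $\sigma$ depending on $N$, show that this bound is sharp, including the logarithm. We also find the exact rate for a family of fixed intensities.

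## 1 Introduction

Estimation of a drift parameter from the first $N$ Fourier coefficients of the solution of a stochastic partial differential equation (SPDE) goes back to Huebner et al. (1993). Suppose that the drift operator $\mathcal A_0+\theta\mathcal A_1$ has eigenvalues $\mu_j(\theta)=\rho_j+\theta\nu_j$. Huebner and Rozovskii (1995) considered commuting elliptic operators and Wiener noise. They showed that $\theta$ can be recovered on a fixed time interval exactly when
$$\sum_j \frac{\nu_j^2}{1+|\mu_j(\theta)|}=\infty. \tag{1.1}$$
If the equation has order $2m$ in dimension $d$ and $\mathcal A_1$ has order $m_1$, this means $m_1\ge m-d/2$. Lototsky and Rozovskii (1999) treated operators which do not commute. Pasemann and Reiß (2025) obtained lower bounds for Wiener-driven equations without assuming that the generators commute, and allowing measurement errors. Cialenco (2018) surveys the subject.

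Cialenco et al. (2009) proved that (1.1) is also necessary and sufficient for consistency of the maximum likelihood estimator (MLE) under cylindrical fractional noise with $H\ge\frac12$. The mixed fractional Brownian motion (mfBm) of Cheridito (2001) is the sum of a Brownian motion and an independent fractional one. Prakasa Rao (2021) considered its infinite dimensional version, using the fundamental martingale of Cai et al. (2016). His Theorem 4.2 again gives consistency under (1.1). The basic equation for which (1.1) fails is the heat equation on $[0,1]$ with an unknown reaction coefficient, which he treats as the absolutely continuous case. Thus the criterion is the same for all three noises and does not involve $H$.

We show that the criterion breaks down when the proportions of the mixture vary in space. Consider
$$du=(\Delta u+\theta u)\,dt+\sigma(x)\,dW(t,x)+dW^H(t,x),\qquad 0\le x\le1,\ 0\le t\le T, \tag{1.2}$$
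with $u(0,x)=u(t,0)=u(t,1)=0$. Here $W$ and $W^H$ are independent cylindrical Brownian and fractional Brownian motions. The index $H\in(\frac12,1)$ and the Borel function $\sigma:[0,1]\to[0,1]$ are known. The choice $\sigma\equiv0$ is covered by Cialenco et al. (2009). The choice $\sigma\equiv1$ gives Prakasa Rao's equation with zero initial value, up to a known rescaling of each Fourier coefficient.

Section 3 characterizes the functions $\sigma$ for which the laws are equivalent. If $\sigma$ is the indicator of a set $Y$, then the laws are singular, and the MLE recovers $\theta$, exactly when
$$\int_Y\int_{[0,1]\setminus Y}\frac{dx\,dy}{|x-y|^{4H-2}}=\infty. \tag{1.3}$$
For $H\in(\frac34,1)$, this integral is the fractional perimeter of $Y$ of order $4H-3$ within $[0,1]$ (cf. Visintin (1991), Caffarelli et al. (2010)). Section 4 gives lower bounds for all estimators, with examples attaining them. Section 5 treats general diagonalizable operators with power-law eigenvalues. There, equivalence holds for every covariance $0\le S\le\mathrm{Id}$ of the Brownian component if and only if $m_1<2m(1-H)-d/2$.

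Like Pasemann and Reiß (2025), we measure information by Hilbert–Schmidt norms of operators in space and time. The logarithm in the rates comes from an uncertainty principle, and our use of the Remez inequality to prove it follows the idea of Kovrijkine (2001). To our knowledge, the criterion and the rates are new.

## 2 Properties of the likelihood for systems driven by a mfBm

Fix $T>0$ and $H\in(\frac12,1)$, and put $\alpha=2H-1$. Let $\{e_j\}$ be an orthonormal basis of a real Hilbert space, with $\mathcal A_0e_j=\rho_je_j$ and $\mathcal A_1e_j=\nu_je_j$. Let $S$ be a known self-adjoint operator with $0\le S\le\mathrm{Id}$. Consider
$$du+(\mathcal A_0+\theta\mathcal A_1)u\,dt=S^{1/2}dW+dW^H,\qquad u(0)=0. \tag{2.1}$$
Its solution is the sequence of coefficients
$$u_j(t)=\int_0^te^{-\mu_j(\theta)(t-s)}d\xi_j(s),\qquad \xi_j=(W,S^{1/2}e_j)+(W^H,e_j).$$
Let $P_\theta$ be the law of this sequence, and let $P^N_\theta$ be the law of $U_N=(u_1,\dots,u_N)$ on $[0,T]$.

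The formal derivative of $(\xi_1,\dots,\xi_N)$ has covariance operator
$$\Gamma_N=\mathrm{Id}\otimes S_N+K\otimes \mathrm{Id}\qquad\text{on } L_2[0,T]\otimes\mathbb R^N. \tag{2.2}$$
Here $S_N=((Se_j,e_k))_{j,k\le N}$, and $K$ has kernel $H(2H-1)|t-s|^{2H-2}$.

We write $\|\cdot\|$ for $L_2$ norms and $\|\cdot\|_p$ for Schatten norms of operators. Spaces are complexified when convenient. The letters $c,C$ denote positive constants which never depend on $N$ or $S$, and $a\asymp b$ means $ca\le b\le Ca$.

Let
$$\omega_n=(2n+1)\pi/T,\qquad \chi_n(t)=T^{-1/2}e^{i\omega_nt},\qquad n\in\mathbb Z.$$
The $\chi_n$ form an orthonormal basis of $L_2[0,T]$. Define $K_0$ by $K_0\chi_n=|\omega_n|^{-\alpha}\chi_n$. The first lemma is a form of a standard property of Sobolev spaces of order less than $\frac12$.

**Lemma 2.1:** *We have $cK_0\le K\le CK_0$.*

**Proof:** Let $\hat\phi$ be the unitary Fourier transform of $\phi$ extended by zero. By the spectral representation of fractional Brownian motion, $(K\phi,\phi)=c_H\||\omega|^{-\alpha/2}\hat\phi\|^2$. We claim that, for $|\beta|<\frac12$ and finite sums $\psi=\sum\psi_n\chi_n$,
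$$\||\omega|^\beta\hat\psi\|^2\le C\sum_n|\omega_n|^{2\beta}|\psi_n|^2. \tag{2.3}$$
With $a_n=|\omega_n|^\beta\psi_n$, write
$$|\omega|^\beta\hat\psi=\sum a_n\hat\chi_n+\sum a_n(|\omega/\omega_n|^\beta-1)\hat\chi_n .$$
The first sum has squared norm $\sum|a_n|^2$. Since $|\hat\chi_n(\omega)|\le C/|\omega-\omega_n|$, the kernel of the second sum is at most $C(1+(x/y)^\beta)/(x+y)$, where $x=|\omega|$ and $y=|\omega_n|$. Schur's test with weights $x^{-1/2}$ and $y^{-1/2}$ proves (2.3).

The choice $\beta=-\alpha/2$ gives $K\le CK_0$. The choice $\beta=\alpha/2$, $\psi=K_0\phi$ gives
$$(K_0\phi,\phi)\le\||\omega|^{\alpha/2}\hat\psi\|\,\||\omega|^{-\alpha/2}\hat\phi\|\le C(K_0\phi,\phi)^{1/2}(K\phi,\phi)^{1/2},$$
which is the other inequality. ∎

Let $R_\mu\phi(t)=\int_0^te^{-\mu(t-s)}\phi(s)\,ds$. Since $e^{i\omega_nT}=-1$, integration gives
$$(R_\mu\chi_n,\chi_m)=\frac{\delta_{mn}}{\mu+i\omega_n}-\frac{1+e^{-\mu T}}{T(\mu+i\omega_m)(\mu+i\omega_n)}. \tag{2.4}$$
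Hence, uniformly for $\mu$ bounded below,
$$\|K_0^{-1/2}R_\mu\|_2^2\le C(1+|\mu|)^{\alpha-1}. \tag{2.5}$$

Let $\Gamma_{0,N}$ be (2.2) with $K_0$ in place of $K$. By Lemma 2.1, $\Gamma_N^{1/2}=\Gamma_{0,N}^{1/2}B$, where $B$ and $B^{-1}$ have norms at most $C$. Also $K_0\otimes\mathrm{Id}\le\Gamma_{0,N}\le C\,\mathrm{Id}$. Therefore, for an operator $X$,
$$\|\Gamma_N^{-1/2}X\Gamma_N^{1/2}\|_p\asymp\|\Gamma_{0,N}^{-1/2}X\Gamma_{0,N}^{1/2}\|_p\le C\|(K_0^{-1/2}\otimes\mathrm{Id})X\|_p. \tag{2.6}$$
Define
$$\mathcal R=\mathrm{diag}(-\nu_jR_{\mu_j(\theta)})_{j\le N},\qquad A_N=\Gamma_N^{-1/2}\mathcal R\,\Gamma_N^{1/2},\qquad I_N(\theta)=\|A_N\|_2^2 .$$
By (2.5) and (2.6), $I_N(\theta)$ is finite. The next lemma shows that it is the Fisher information.

**Lemma 2.2:** *For real $h$,*
$$\frac{dP^N_{\theta+h}}{dP^N_\theta}=\exp\Big(hM_N-\frac{h^2}2V_N\Big),\qquad V_N=\|\Gamma_N^{-1/2}(\nu_ju_j)_{j\le N}\|^2. \tag{2.7}$$
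*Let $(A_{kl})$ be the matrix of $A_N$ in a real orthonormal basis. Under $P_\theta$, there are independent standard Gaussian variables $\zeta_k$ such that $M_N=\sum A_{kl}(\zeta_k\zeta_l-\delta_{kl})$ and $V_N=\|A_N\zeta\|^2$. In particular,*
$$E_\theta M_N=0,\qquad E_\theta M_N^2=E_\theta V_N=I_N(\theta),\qquad \mathrm{Var}_\theta V_N=2\|A_N\|_4^4. \tag{2.8}$$

**Proof:** We use the linear change of variables formula for a centered Gaussian measure (Bogachev (1998), Section 6.4). Suppose that a continuous linear bijection acts on the Cameron–Martin space as an invertible operator $\mathrm{Id}-A$, with $A$ Hilbert–Schmidt. Then the image of the measure under the inverse map has density
$$|{\det}_2(\mathrm{Id}-A)|\exp\Big(\sum A_{kl}(\zeta_k\zeta_l-\delta_{kl})-\tfrac12\|A\zeta\|^2\Big),$$
where $\det_2$ is the Carleman–Fredholm determinant.

Put $X_\theta=(u_j+\mu_j(\theta)\int_0^\cdot u_j\,ds)_{j\le N}$. Under $P_\theta$, this is the driving noise. Its Cameron–Martin space consists of the paths $\int_0^\cdot\Gamma_N^{1/2}\phi\,ds$, with norm $\|\phi\|$. The map $X_\theta\mapsto X_{\theta+h}$ is a continuous linear bijection, and it acts on $\phi$ as $\mathrm{Id}-hA_N$.

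A nonzero eigenvalue of $A_N$ would be an eigenvalue of the Volterra operator $\mathcal R$, so there is none. Thus $\mathrm{Id}-hA_N$ is invertible and has $\det_2$ equal to one. This proves (2.7). Lidskii's theorem gives $\mathrm{tr}\,A_N^2=0$, and (2.8) follows from the moment formulas for Gaussian quadratic forms. ∎

When $V_N>0$, the MLE therefore satisfies
$$\hat\theta_N-\theta=M_N/V_N .$$
For $S=\mathrm{Id}$, it is the estimator in Section 4 of Prakasa Rao (2021).

**Lemma 2.3:** *Under $P_\theta$, the sequence $M_N$ is a martingale, and $V_N$ and $I_N(\theta)$ are nondecreasing. For $h\ne0$, the laws $P_\theta$ and $P_{\theta+h}$ are equivalent if $I_\infty(\theta)=\lim_NI_N(\theta)$ is finite, and singular otherwise.*

**Proof:** The likelihood ratios (2.7) form a martingale in $N$. We may differentiate the martingale identity at $h=0$, because $M_N$ and $V_N$ have exponential moments. This proves the first assertion.

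We have $V_N=\sup_\phi((\nu_ju_j)_{j\le N},\phi)^2/(\Gamma_N\phi,\phi)$, and $\Gamma_N$ is a compression of $\Gamma_{N+1}$. This proves monotonicity.

By (2.7) and (2.8), the Kullback–Leibler divergence of $P^N_\theta$ from $P^N_{\theta+h}$ is $h^2I_N(\theta)/2$. That of the full laws is its limit. Two Gaussian laws are equivalent if this divergence is finite and singular if it is infinite (Hájek (1958)). ∎

## 3 Parametric estimation for the heat equation driven by an inhomogeneous mfBm

In this section and the next we consider (1.2). Thus $e_j(x)=\sqrt2\sin\pi jx$, $\rho_j=\lambda_j=\pi^2j^2$ and $\nu_j=-1$, and $S$ is multiplication by $\sigma^2$. Constants are uniform in $\sigma$ and in $\theta\in\Theta$, where $\Theta$ is any fixed bounded interval of positive length.

Let $\mathcal T_N$ be the complex span of $e_1,\dots,e_N$. For $\omega\ge\pi/T$, put
$$q=\sqrt{\omega/2},\qquad F_\omega(x)=\sigma(x)^2+\omega^{-\alpha},\qquad G_\omega=(i\omega-\Delta)^{-1}.$$
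Define
$$\kappa_N(\omega,y)=\sup_{0\ne\phi\in\mathcal T_N}\frac{|G_\omega\phi(y)|^2}{\int_0^1|\phi|^2F_\omega\,dx},\qquad J_N(\omega)=\int_0^1\sigma(y)^2\kappa_N(\omega,y)\,dy. \tag{3.1}$$

**Lemma 3.1:** *We have $\|A_N\|_4\le C$ and*
$$1+I_N(\theta)\asymp1+\sum_{n\ge0}J_N(\omega_n). \tag{3.2}$$

**Proof:** By (2.6), we may work with $\Gamma_{0,N}$. Write $\mathcal R=\mathcal R^0+\mathcal R^1$, where $\mathcal R^0$ multiplies $\chi_n\otimes e_j$ by $(\lambda_j+i\omega_n)^{-1}$. By (2.4), the entries of $\mathcal R^1$ on the $j$th coefficient are at most $C(\lambda_j+|\omega_m|)^{-1}(\lambda_j+|\omega_n|)^{-1}$ in modulus. Hence (2.6) gives
$$\|\Gamma_{0,N}^{-1/2}\mathcal R^1\Gamma_{0,N}^{1/2}\|_2^2\le C\sum_j\lambda_j^{\alpha-2}\le C,$$
$$\|\Gamma_{0,N}^{-1/2}\mathcal R^0\Gamma_{0,N}^{1/2}\|_4^4\le C\sum_{j,n}\frac{|\omega_n|^{2\alpha}}{(\lambda_j+|\omega_n|)^4}\le C\sum_j\lambda_j^{2\alpha-3}\le C.$$
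This proves the first assertion, and shows that $\mathcal R^1$ can be ignored in (3.2).

The remaining operator is block diagonal in $n$, and the blocks at $\omega$ and $-\omega$ are complex conjugates. For $\omega=\omega_n>0$, put $F=S_N+\omega^{-\alpha}\mathrm{Id}$, and let $G$ be the restriction of $G_\omega$ to $\mathcal T_N$. The block has squared norm
$$\|F^{-1/2}GF^{1/2}\|_2^2=\omega^{-\alpha}\,\mathrm{tr}(G^*F^{-1}G)+\mathrm{tr}(G^*F^{-1}GS_N).$$
The first term is at most $\sum_j(\lambda_j^2+\omega_n^2)^{-1}$, which is summable in $n$.

Let $\mathbf e(y)=(e_j(y))_{j\le N}$. Then $S_N=\int\sigma^2\,\mathbf e\mathbf e^{\top}dy$ and $\kappa_N(\omega,y)=|F^{-1/2}G\,\mathbf e(y)|^2$. So the second term equals $J_N(\omega)$. ∎

With $z=(1+i)q$, the kernel of $G_\omega$ is
$$G_\omega(x,y)=\frac{e^{-z|x-y|}}{2z}\cdot\frac{(1-e^{-2z\min(x,y)})(1-e^{-2z(1-\max(x,y))})}{1-e^{-2z}}. \tag{3.3}$$
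It follows that
$$|G_\omega(x,y)|^2\le C\omega^{-1}e^{-2q|x-y|}. \tag{3.4}$$
The reverse inequality holds, with another constant, for $x,y\in[1/q,1-1/q]$. By the Cauchy–Schwarz inequality and the density of $\bigcup_N\mathcal T_N$ in $L_2[0,1]$,
$$\kappa_N(\omega,y)\uparrow\int_0^1\frac{|G_\omega(x,y)|^2}{F_\omega(x)}\,dx\qquad\text{as }N\to\infty. \tag{3.5}$$

**Absolutely continuous and singular cases:**

Define
$$\mathcal E_H(\sigma)=\int_0^1\!\!\int_0^1\sigma(y)^2\,\Psi(\sigma(x)^2,|x-y|)\,dx\,dy,\qquad \Psi(s,r)=\int_0^{r^{2-4H}}\frac{dv}{1+sv}.$$
Thus $\Psi(s,r)=s^{-1}\log(1+sr^{2-4H})$ for $s>0$, and $\Psi(0,r)=r^{2-4H}$.

**Theorem 3.2:** *For equation (1.2) with $H\in(\frac12,1)$,*
$$1+I_\infty(\theta)\asymp1+\mathcal E_H(\sigma).$$
*If $\mathcal E_H(\sigma)<\infty$, the laws $P_\theta$ are all equivalent and no consistent estimator of $\theta$ exists. If $\mathcal E_H(\sigma)=\infty$, they are pairwise singular.*

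**Proof:** By (3.2), (3.5) and monotone convergence,
$$1+I_\infty(\theta)\asymp1+\sum_{n\ge0}\iint|G_{\omega_n}(x,y)|^2\,\frac{\sigma(y)^2}{F_{\omega_n}(x)}\,dx\,dy.$$
We may replace $|G_\omega|^2$ here by $\omega^{-1}e^{-2q|x-y|}$. Indeed, the two are comparable on $[1/q,1-1/q]^2$. With either kernel, the remaining pairs $(x,y)$ contribute at most $C\omega^{\alpha-1}q^{-2}\le C\omega^{\alpha-2}$, which is summable over the $\omega_n$.

It remains to show that, uniformly in $s\in[0,1]$ and $r\in(0,1]$,
$$\sum_{n\ge0}g(\omega_n)\asymp\Psi(s,r),\qquad\text{where } g(\omega)=\frac{\omega^{\alpha-1}e^{-r\sqrt{2\omega}}}{1+s\omega^\alpha}.$$
The function $g$ is decreasing, and $\int_0^{\omega_0}g\le Cg(\omega_0)$. So the sum is comparable to
$$\int_0^\infty g(\omega)\,d\omega=\frac1\alpha\int_0^\infty\frac{\exp(-\sqrt2\,r\,v^{1/(2\alpha)})}{1+sv}\,dv .$$
The part $v\le r^{-2\alpha}$ is comparable to $\Psi(s,r)$. The rest is at most $Cr^{-2\alpha}/(1+sr^{-2\alpha})\le C\Psi(s,r)$.

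The assertions on the laws now follow from Lemma 2.3. A consistent estimator would force the laws to be singular. ∎

For $0<D<1$, let
$$x_k=k^{1-1/D},\qquad Y_D=\bigcup_{k\ge1}(x_{2k},x_{2k-1}),\qquad \sigma_D=1_{Y_D}. \tag{3.6}$$
The lengths $l_k=x_k-x_{k+1}$ decrease, and $l_k\asymp k^{-1/D}$. The boundary of $Y_D$ has Minkowski dimension $D$.

**Corollary 3.3:**

(i) *If $\frac12<H<\frac34$, the laws are equivalent for every $\sigma$.*

(ii) *If $\sigma=1_Y$, the laws are singular if and only if (1.3) holds. Such a set $Y$ exists for every $H\in[\frac34,1)$.*

(iii) *Let $H\in(\frac34,1)$. The laws are equivalent if $\sigma$ is Hölder continuous with an exponent greater than $2H-\frac32$. For each $0<\beta<2H-\frac32$, they are singular for some $\beta$-Hölder function $\sigma$.*

**Proof:** Part (i) follows from $\Psi(s,r)\le r^{2-4H}$.

For (ii), the pairs $x,y\in Y$ contribute at most $\iint\log(1+|x-y|^{2-4H})\,dx\,dy<\infty$ to $\mathcal E_H(1_Y)$. The other pairs contribute the integral in (1.3). For an example, divide $[2^{-k},2^{1-k}]$ into $2n_k$ equal intervals, and put every second one in $Y$. When $H\ge\frac34$, this block contributes at least $c2^{-k}\log n_k$. Take $n_k=2^{2^k}$.

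For (iii), a $\beta$-Hölder function satisfies $\sigma(y)^2\le2\sigma(x)^2+Cr^{2\beta}$, where $r=|x-y|$. The integrand of $\mathcal E_H$ is then at most $2\log(1+r^{2-4H})+Cr^{2\beta+2-4H}$. This is integrable if $\beta>2H-\frac32$.

If $\beta<2H-\frac32$, put $D=2\beta+4-4H\in(0,1)$ and $\sigma(x)=\mathrm{dist}(x,[0,1]\setminus Y_D)^\beta$. Adjacent intervals in (3.6) give
$$\mathcal E_H(\sigma)\ge c\sum_kl_{2k}^{2\beta+4-4H}\ge c\sum_kk^{-1}=\infty .\qquad∎$$

**Consistency and limiting distribution:**

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.4:** *For equation (1.2), for every $\sigma$, $N$ and $\theta\in\Theta$,*
$$\sup_x\Big|P_\theta\big(\sqrt{I_N(\theta)}\,(\hat\theta_N-\theta)\le x\big)-\Phi(x)\Big|\le\frac C{I_N(\theta)}. \tag{3.7}$$
*If $\mathcal E_H(\sigma)=\infty$, then $\hat\theta_N$ is strongly consistent and asymptotically normal as $N\to\infty$.*

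**Proof:** Write $I=I_N(\theta)$ and $A=A_N$. For (3.7) we may assume that $I$ is large. The event in (3.7) is $\{X\le x\}$, where
$$X=\frac{M_N}{\sqrt I}-\frac{x(V_N-I)}I=\sum_ib_i(\eta_i^2-1).$$
Here the $\eta_i$ are independent standard Gaussian variables, and the $b_i$ are the eigenvalues of $B=(A+A^*)/(2\sqrt I)-xA^*A/I$.

Let $|x|\le\sqrt I$. By (2.8) and Lemma 3.1, the standard deviation $s$ of $X$ satisfies $|s-1|\le C|x|/I$. Also $\|B\|_4\le C/\sqrt I$, so
$$\sum_i|b_i|^3\le\|B\|_2\|B\|_4^2\le C/I .$$
The Berry–Esseen inequality for independent summands gives $|P_\theta(X\le x)-\Phi(x/s)|\le C/I$. Moreover, $|\Phi(x/s)-\Phi(x)|\le Cx^2e^{-x^2/8}/I$. This proves (3.7) for $|x|\le\sqrt I$. The other values of $x$ follow by monotonicity.

Now suppose that $\mathcal E_H(\sigma)=\infty$, so that $I_N\to\infty$. Since $\sum_N(I_N-I_{N-1})/I_N^2<\infty$, the martingale convergence theorem and Kronecker's lemma give $M_N/I_N\to0$ almost surely.

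Consider the first and last index of each nonempty block $\{N:k^2\le I_N<(k+1)^2\}$. At these indices, $P_\theta(|V_N-I_N|>k)\le C/k^2$. The Borel–Cantelli lemma and the monotonicity of $V_N$ give $V_N/I_N\to1$ almost surely. Hence $M_N/V_N\to0$ almost surely. ∎

**Remarks:** (i) Removing the Brownian component from finitely many intervals leaves the laws equivalent, since the integral in (1.3) is then finite.

(ii) Singularity does not require $\sigma$ to vanish. Let $D\ge4-4H$, and replace the value $0$ of $\sigma_D$ on $[x_{2k+1},x_{2k}]$ by $l_{2k}^{\alpha}$. Since $\Psi(s,r)\ge1/(s+r^{2\alpha})$, we still have $\mathcal E_H\ge c\sum_kl_{2k}^{4-4H}=\infty$.

## 4 Lower bounds for estimators based on the first $N$ Fourier coefficients

Let $\mathcal B(r)$ be the set of $y\in[0,1]$ for which there are points $x,x'\in[0,1]\cap(y-r,y+r)$ with $\sigma(x)>2\sigma(x')$. For $0\le D\le1$ and $L>0$, consider the condition
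$$|\mathcal B(r)|\le Lr^{1-D}\qquad\text{for all }r>0, \tag{4.1}$$
where $|\cdot|$ denotes Lebesgue measure. Every $\sigma$ satisfies (4.1) with $D=L=1$. The function $\sigma_D$ satisfies it with exponent $D$, because $|\mathcal B(r)|\le x_k+2(k+1)r$ for all $k$, and we may take $k=\lceil r^{-D}\rceil$.

Put $\gamma=4H-4+D$, and note that $\gamma<1$. For $N\ge2$, let
$$r_N=\begin{cases}(N/\log N)^\gamma,&\gamma>0,\\ \log N,&\gamma=0,\\ 1,&\gamma<0.\end{cases} \tag{4.2}$$
In this section the constants may also depend on $D$ and $L$.

**Theorem 4.1:** *Consider (1.2), and suppose that $\sigma$ satisfies (4.1). Then $I_N(\theta)\le Cr_N$ for $\theta\in\Theta$. Every estimator $\tilde\theta_N$ based on $U_N$ satisfies*
$$\sup_{\theta\in\Theta}P_\theta\big(|\tilde\theta_N-\theta|\ge c\,r_N^{-1/2}\big)\ge\frac14 .$$
*In particular, for $H>\frac34$ and any $\sigma$, the minimax rate is no faster than $(\log N/N)^{2H-3/2}$.*

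**Proof:** The ratio $\sigma(y)^2/F_\omega(x)$ is at most $\omega^\alpha$. It is at most $4$ unless $y\in\mathcal B(2|x-y|)$. Hence, for any function $w\ge0$,
$$\iint w(|x-y|)\,\frac{\sigma(y)^2}{F_\omega(x)}\,dx\,dy\le C\int_0^1w(r)(1+\omega^\alpha r^{1-D})\,dr. \tag{4.3}$$
Since $I_N$ is nondecreasing, we may assume that $N$ is large. Put $N_*=N/\log N$ and $q_n=\sqrt{\omega_n/2}\asymp\sqrt{n+1}$. We divide the sum in (3.2) into three ranges.

*Low frequencies.* By (3.4), (3.5) and (4.3),
$$J_N(\omega)\le Cq^{-3}+Cq^{\gamma-2}. \tag{4.4}$$
The series $\sum q_n^{-3}$ converges, so (4.4) settles the case $\gamma<0$. Assume from now on that $\gamma\ge0$. For any fixed $\tau_0$, the terms with $q_n\le\tau_0N_*$ have sum at most $Cr_N$.

*Intermediate frequencies.* Fix $b\in(\gamma,1)$. We show that, if $\tau_0$ is a large constant and $q=\tau N_*$ with $\tau_0\le\tau\le\log^2N$, then
$$J_N(\omega)\le Cq^{-3}+Cq^{\gamma-2}\tau^{-b}\log\tau. \tag{4.5}$$

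Divide $[0,1]$ into cells of equal length $\ell$, where $\log\tau\le q\ell\le2\log\tau$. Split the kernel $G_\omega$ into its parts on $|x-y|<\ell$ and on $|x-y|\ge\ell$. Let $\kappa'$ and $\kappa''$ be the corresponding suprema in (3.1), so that $\kappa_N\le2\kappa'+2\kappa''$. By the Cauchy–Schwarz inequality, (3.4) and (4.3),
$$\int\sigma^2\kappa''\,dy\le Ce^{-q\ell}(q^{-3}+q^{\gamma-2})\le C\tau^{-1}(q^{-3}+q^{\gamma-2}).$$

In the same way, $\kappa'\le C\omega^\alpha q^{-3}$ everywhere, and $\sigma^2\kappa'\le Cq^{-3}$ outside $\mathcal B(\ell)$. The cells meeting $\mathcal B(\ell)$ lie in $\mathcal B(2\ell)$, so their total length is at most $Cq^{D-1}\log\tau$. Thus (4.5) follows if every cell $Z$ satisfies
$$\int_Z\sigma^2\kappa'\,dy\le C\ell\,\omega^\alpha q^{-3}\tau^{-b}. \tag{4.6}$$

Let $Y=\{y\in Z:\sigma(y)^2\ge1/\tau\}$. If $|Y|\le\ell\tau^{-b}$, then $\int_Z\sigma^2\le2\ell\tau^{-b}$, and (4.6) holds. Suppose that $|Y|>\ell\tau^{-b}$, and let $Z^*$ be the union of $Z$ and its neighbouring cells. By the Cauchy–Schwarz inequality, it suffices to prove
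$$\int_{Z^*}|\phi|^2dx\le C\tau^{-1}\omega^\alpha\int_0^1|\phi|^2F_\omega\,dx,\qquad\phi\in\mathcal T_N. \tag{4.7}$$

The Remez inequality states that a polynomial $p$ of degree less than $k$ satisfies
$$\sup_{Z^*}|p|\le(4|Z^*|/|Y'|)^{k-1}\sup_{Y'}|p|$$
for any set $Y'\subset Z^*$ of positive measure (cf. Borwein and Erdélyi (1995), Section 5.1). Apply it to the subset $Y'$ of $Y$ on which $|p|^2$ is at most twice its average over $Y$. Since $|Y'|\ge|Y|/2$, we obtain
$$\int_{Z^*}|p|^2dx\le(24\tau^b)^{2k}\int_Y|p|^2dx .$$

Take for $p$ the Taylor polynomial of $\phi$ of degree $k-1$ at the centre of $Z$. Since $|\phi^{(k)}|\le(\pi N)^k\sqrt{2N}\|\phi\|$, we have $|\phi-p|\le(13N\ell/k)^k\sqrt{2N}\|\phi\|$ on $Z^*$. Therefore
$$\int_{Z^*}|\phi|^2dx\le4(24\tau^b)^{2k}\int_Y|\phi|^2dx+36N\ell\Big(\frac{312\,\tau^bN\ell}k\Big)^{2k}\|\phi\|^2. \tag{4.8}$$

Choose $k=\lfloor\alpha\log N/(4\log\tau)\rfloor$. For large $N$,
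$$k\ge\frac{\alpha\log N}{8\log\tau},\qquad N\ell\le\frac{2\log N\log\tau}\tau .$$
We can therefore fix $\tau_0$, depending only on $\alpha$ and $b$, so that $24\tau^b\le\tau$ and $312\,\tau^bN\ell/k\le\tau^{-(1-b)/2}$. The two coefficients in (4.8) are then at most $4N^{\alpha/2}$ and $CN^{-(1-b)\alpha/8}\log N$.

We have $F_\omega\ge1/\tau$ on $Y$ and $F_\omega\ge\omega^{-\alpha}$ everywhere. Also $\omega\ge N$. Hence
$$\int_{Z^*}|\phi|^2dx\le C\omega^\alpha\big(\tau N^{-\alpha/2}+N^{-(1-b)\alpha/8}\log N\big)\int_0^1|\phi|^2F_\omega\,dx .$$
Since $\tau\le\log^2N$, this proves (4.7), and hence (4.5).

There are at most $C4^iN_*^2$ indices $n$ with $2^i\le q_n/N_*<2^{i+1}$. So the intermediate frequencies contribute at most
$$C+CN_*^\gamma\sum_{i\ge0}(i+1)2^{i(\gamma-b)}\le Cr_N .$$

*High frequencies.* Let $q\ge N\log N$. Take a smooth even function $\psi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
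$$a(t)=\psi(t/N)\,\frac{\pi^2t^2}{\pi^2t^2+i\omega},\qquad \mathcal K(x,y)=\sum_{j\ge1}a(j)e_j(x)e_j(y).$$
For $\phi\in\mathcal T_N$,
$$i\omega\,G_\omega\phi(y)=\phi(y)-\int_0^1\mathcal K(x,y)\phi(x)\,dx. \tag{4.9}$$
We have $|a|\le CN^2/\omega$ and $|a''|\le C/\omega$. Also $e_j(x)e_j(y)=\cos\pi j(x-y)-\cos\pi j(x+y)$, and $\mathrm{dist}(x+y,2\mathbb Z)\ge|x-y|$. Two summations by parts give
$$|\mathcal K(x,y)|\le CN^3\omega^{-1}(1+N|x-y|)^{-2}.$$

As in the proof of Lemma 3.1, the first term of (4.9) contributes at most $2\omega^{-2}\,\mathrm{tr}(F^{-1}S_N)\le2N\omega^{-2}$ to $J_N(\omega)$. We bound the second term by the Cauchy–Schwarz inequality and (4.3). The result is
$$J_N(\omega)\le CN\omega^{-2}+CN^{4+D}\omega^{\alpha-4}.$$
The sum over $q_n\ge N\log N$ is at most $C+CN^\gamma(\log N)^{2\alpha-6}\le Cr_N$. Together with (3.2), the three estimates give $I_N(\theta)\le Cr_N$.

Finally, take $\theta,\theta+h\in\Theta$ with $h=2c\,r_N^{-1/2}$, where $c$ is so small that $h^2I_N(\theta)\le1$. The Kullback–Leibler divergence of the two laws of $U_N$ is at most $\frac12$. By Pinsker's inequality, so is their total variation distance. The probabilities of an error of at least $h/2$ under these two laws therefore have sum at least $\frac12$. ∎

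**Examples attaining the bound:**

**Theorem 4.2:** *Consider (1.2) with $\theta\in\Theta$.*

(i) *Let $0<D<1$ and $\sigma=\sigma_D$. Then $1+I_N(\theta)\asymp r_N$. The laws are singular if and only if $H\ge1-D/4$. In that case the MLE attains the minimax rate, which is*
$$(\log N/N)^{2H-2+D/2}\ \text{ if }H>1-D/4,\qquad(\log N)^{-1/2}\ \text{ if }H=1-D/4 .$$

(ii) *If $H>\frac34$, then $\sup_\sigma I_N(\theta)\asymp(N/\log N)^{4H-3}$ as $N\to\infty$. The supremum is over all Borel functions $\sigma:[0,1]\to[0,1]$.*

**Proof:** By Theorems 3.4 and 4.1 and Lemma 2.3, only the lower bounds on $I_N$ need proof. We may assume that $N$ is large.

Let $p=\lceil2\log N\rceil$ and $m=\lfloor N/p\rfloor$. Consider the generalized Jackson kernel
$$f(t)=c_N\Big(\frac{\sin(m\pi t/2)}{m\sin(\pi t/2)}\Big)^{2p},$$
normalized by $\int_{-1}^1f=1$. It is a nonnegative even trigonometric polynomial of period 2 and degree at most $N$. Hence $c_N=f(0)\le2N$. Since $|\sin(\pi t/2)|\ge|t|$ on $[-1,1]$, and $e/m\le6\log N/N$,
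$$f(t)\le2Ne^{-2p}\le2N^{-3}\qquad\text{for } 6\log N/N\le|t|\le1. \tag{4.10}$$

Put $\ell_N=24\log N/N$ and $\ell=1/(20q)$, and consider frequencies for which $\ell\ge\ell_N$. Call $a$ an *interface* if

- $\sigma=0$ on $(a-\ell,a)$ and $\sigma=1$ on $(a,a+\ell)$;
- $[a-\ell,a+\ell]\subset[2/q,1-2/q]$.

Points with the first property are at least $2\ell$ apart. The second requirement therefore excludes only a bounded number of them.

For an interface $a$, define
$$\phi(x)=\int_{a-3\ell/4}^{a-\ell/4}[f(x-s)-f(x+s)]\,ds .$$
Then $\phi\in\mathcal T_N$. By (4.10), $\phi=\phi_0+O(N^{-3})$ uniformly on $[0,1]$, where $0\le\phi_0\le1$, the support of $\phi_0$ lies in $[a-\ell,a]$, and $\int\phi_0\ge\ell/3$. Since $\sigma$ vanishes on $(a-\ell,a)$,
$$\int_0^1|\phi|^2F_\omega\,dx\le C\omega^{-\alpha}\ell+CN^{-6}\le C\omega^{-\alpha}\ell .$$

For $x,y\in[a-\ell,a+\ell]$ we have $|z||x-y|\le\sqrt2/10$. Each of the three factors in the last fraction of (3.3) is within $e^{-4}$ of one. Thus $\mathrm{Re}(2zG_\omega(x,y))\ge\frac12$. For $y\in(a,a+\ell)$, it follows that
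$$|2zG_\omega\phi(y)|\ge\ell/6-CN^{-3}\ge\ell/7,$$
and so $\kappa_N(\omega,y)\ge c\,\omega^\alpha\ell^3$. The intervals $(a,a+\ell)$ are disjoint. Hence
$$J_N(\omega)\ge c\,q^{2\alpha-4}\times(\text{number of interfaces}). \tag{4.11}$$

For $\sigma_D$, the points $x_{2k}$ with $l_{2k}\ge\ell$ provide at least $cq^D$ interfaces once $q$ exceeds a constant. Therefore $J_N(\omega)\ge cq^{\gamma-2}$ for $C\le q\le1/(20\ell_N)$. Summation in (3.2) proves (i).

For (ii), let $\sigma$ take the values 0 and 1 alternately on consecutive intervals of length $2\ell_N$. There are at least $c\ell_N^{-2}$ frequencies $\omega_n$ with $\ell_N\le\ell\le2\ell_N$, and each has at least $c/\ell_N$ interfaces. By (4.11) and (3.2),
$$1+I_N(\theta)\ge c\,\ell_N^{1-2\alpha}\ge c(N/\log N)^{4H-3}.\qquad∎$$

**Remarks:** The example in (ii) depends on $N$. The fixed examples in (i) approach its exponent as $D\to1$.

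## 5 Stochastic parabolic equations with a general Brownian covariance

We return to (2.1). Suppose that, as $j\to\infty$,
$$\nu_j\sim c_1j^{m_1/d},\qquad\mu_j(\theta)\sim c(\theta)j^{2m/d}, \tag{5.1}$$
where $c_1\ne0$, $c(\theta)>0$ and $m>0$. These are the usual eigenvalue asymptotics for elliptic operators in dimension $d$.

**Theorem 5.1:** *Let $H\in(\frac12,1)$, let (5.1) hold, and let $\theta'\ne\theta$. The laws $P_\theta$ and $P_{\theta'}$ are equivalent for every operator $0\le S\le\mathrm{Id}$ if and only if*
$$\sum_j\frac{\nu_j^2}{(1+|\mu_j(\theta)|)^{2-2H}}<\infty,$$
*that is, if and only if $m_1<2m(1-H)-d/2$.*

**Proof:** By (2.5) and (2.6), $I_N(\theta)$ is at most a constant times the series. Lemma 2.3 gives sufficiency.

For necessity, let $S$ be the orthogonal projection onto the closed span of the vectors $e_j+e_{2j}$ with $j$ odd. The pairs $\{j,2j\}$ are disjoint, and each pair with $2j\le N$ gives a diagonal block of $A_N$. In the basis $(e_j\pm e_{2j})/\sqrt2$, the noise covariance of this pair is $\mathrm{diag}(\mathrm{Id}+K,K)$. One entry of the block is therefore
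$$-\tfrac12K^{-1/2}\big(\nu_jR_{\mu_j}-\nu_{2j}R_{\mu_{2j}}\big)(\mathrm{Id}+K)^{1/2}.$$
By Lemma 2.1, its squared Hilbert–Schmidt norm is at least
$$c\sum_n|\omega_n|^\alpha\big|\big((\nu_jR_{\mu_j}-\nu_{2j}R_{\mu_{2j}})\chi_n,\chi_n\big)\big|^2. \tag{5.2}$$

Let $\omega_n=t\mu_j$ with $1\le t\le2$. By (2.4) and (5.1), the inner product in (5.2) equals
$$\frac{\nu_j}{\mu_j}\Big(\frac1{1+it}-\frac{2^{m_1/d}}{2^{2m/d}+it}+o(1)\Big),$$
uniformly in $t$ as $j\to\infty$. The difference of the two fractions does not vanish on $[1,2]$, since that would require $m_1=m=0$. There are at least $c\mu_j$ such indices $n$. Hence (5.2) is at least $c\nu_j^2\mu_j^{2H-2}$ for large odd $j$.

By (5.1), if the series diverges, then so does its restriction to odd $j$. Thus $I_\infty(\theta)=\infty$, and the laws are singular by Lemma 2.3. ∎

**Remarks:** For the drift in (1.2), we have $m=d=1$ and $m_1=0$, so the condition is again $H<\frac34$. When $H>\frac34$, the projection used in the proof gives $I_N(\theta)\ge cN^{4H-3}$ for large $N$. This exceeds the bound of Theorem 4.1 by the factor $(\log N)^{4H-3}$. The logarithm in Section 4 is therefore due to $S$ being a multiplication operator.

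**References:**

Bogachev, V.I. (1998) *Gaussian Measures*, American Mathematical Society, Providence.

Borwein, P. and Erdélyi, T. (1995) *Polynomials and Polynomial Inequalities*, Springer, New York.

Caffarelli, L., Roquejoffre, J.-M. and Savin, O. (2010) Nonlocal minimal surfaces, *Comm. Pure Appl. Math.*, **63**, 1111–1144.

Cai, C., Chigansky, P. and Kleptsyna, M. (2016) Mixed Gaussian processes: a filtering approach, *Ann. Probab.*, **44**, 3032–3075.

Cheridito, P. (2001) Mixed fractional Brownian motion, *Bernoulli*, **7**, 913–934.

Cialenco, I. (2018) Statistical inference for SPDEs: an overview, *Stat. Inference Stoch. Process.*, **21**, 309–329.

Cialenco, I., Lototsky, S.V. and Pospíšil, J. (2009) Asymptotic properties of the maximum likelihood estimator for stochastic parabolic equations with additive fractional Brownian motion, *Stoch. Dyn.*, **9**, 169–185.

Hájek, J. (1958) On a property of normal distributions of any stochastic process, *Czechoslovak Math. J.*, **8**, 610–618.

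Huebner, M., Khasminskii, R. and Rozovskii, B.L. (1993) Two examples of parameter estimation for stochastic partial differential equations, In *Stochastic Processes: A Festschrift in Honour of Gopinath Kallianpur*, Springer, New York, pp. 149–160.

Huebner, M. and Rozovskii, B.L. (1995) On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, *Probab. Theory Related Fields*, **103**, 143–163.

Kovrijkine, O. (2001) Some results related to the Logvinenko–Sereda theorem, *Proc. Amer. Math. Soc.*, **129**, 3037–3047.

Lototsky, S.V. and Rozovskii, B.L. (1999) Spectral asymptotics of some functionals arising in statistical inference for SPDEs, *Stochastic Process. Appl.*, **79**, 69–94.

Pasemann, G. and Reiß, M. (2025) Information bounds for inference in stochastic evolution equations observed under noise, arXiv:2505.14051.

Prakasa Rao, B.L.S. (2021) Parametric estimation for processes driven by infinite dimensional mixed fractional Brownian motion, arXiv preprint, March 2021.

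Visintin, A. (1991) Generalized coarea formula and fractal sets, *Japan J. Indust. Appl. Math.*, **8**, 175–201.
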